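\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{\mathbb{G}_{n,d}}
\newcommand{\Net}{\mathcal{W}_{n,d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Sharp minimax constants for fractional exposure thresholds\\
in experiments with network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard model of network interference declares a unit exposed to an arm when it and at least an $h$-fraction of its neighbors receive that arm. We determine how precisely the average treatment effect can be estimated in this model when both the design and the estimator are free. We take $h\in(1/2,1)$ fixed, $n$ units, and degree $d\to\infty$ with $d=o(n)$. For a response function shared by all units and independent standard normal errors, the largest minimax mean squared error among networks of maximum degree $d$ is $(\kappa(h)+o(1))\,d/n$. Here $\kappa(h)$ is the value of an explicit problem about two Poisson variables, and Erd\H{o}s--R\'enyi graphs are least favorable. This follows from a universality theorem: exposure counts of order $n/d$ that can be produced on the random graph can be produced, to first order, on every network of maximum degree $d$. The assignments are obtained by letting randomly sampled units vote on the treatments of their neighbors. On random graphs with $\log n\ll d\ll n/\log n$, the same constant holds for heterogeneous fixed outcomes in $[-1,1]$, and a Horvitz-Thompson estimator attains it. Finally, in the Gaussian model we find the worst-case price of not knowing the threshold, for thresholds near one. It is a factor $2$ if $h$ is unknown only at the design stage. If $h$ is never known, it is a factor $4\log\frac1{1-h}$, where the constant $4$ is sharp for bounds on the squared error that hold in probability.
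\end{abstract}

\section{Introduction}

The average treatment effect (ATE) on a network compares a world in which everyone is treated with one in which nobody is. If outcomes respond to the treatments of neighbors, an experiment has to imitate both worlds at once. The fractional exposure model \cite{ugander13,eckles} says how good the imitation must be. A treated unit behaves as under global treatment once an $h$-fraction of its neighbors is treated, and likewise for control.

Thiyageswaran, McCormick and Brennan \cite{source} observed that $h$ is rarely known, and that it governs a trade-off: a strict threshold leaves few usable units, while a lax one admits biased ones. They proposed choosing $h$ by estimating the mean squared error (MSE) of the Horvitz-Thompson estimator. Their guarantee concerns a given unit-level or cluster-level Bernoulli design, bounded degrees, and a linear approximation of the response.

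Two questions lie behind that proposal. How small can the MSE be at a given threshold, if we may use any design and any estimator? How much is lost when the threshold is unknown? Both turn on how many units one assignment can expose to each arm at each threshold. This is a constraint on many units jointly. In a sparse random graph, a treated unit and a control unit almost never obstruct one another, yet only about $n/d$ of each can be exposed together.

We answer both questions asymptotically, for the worst network of a given maximum degree. Thresholds are fixed in $(1/2,1)$ and $1\ll d\ll n$.

\begin{enumerate}
\item \emph{Exposure counts} (Theorem \ref{thm:universal}). A Poisson inequality characterizes the counts of order $n/d$ that can be produced on an Erd\H{o}s--R\'enyi graph, at any finite list of thresholds. The same counts can be produced to first order on \emph{every} network of maximum degree $d$, including weighted and directed ones.
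\item \emph{Known threshold} (Theorems \ref{thm:risk} and \ref{thm:fixed}). With a shared response and standard normal errors, the worst minimax risk over networks is $(\kappa(h)+o(1))d/n$, with $\kappa$ given in \eqref{eq:kappa}. For fixed outcomes in $[-1,1]$, the upper bound holds when neighborhoods overlap little, and it is exact on random graphs with $\log n\ll d\ll n/\log n$.
\item \emph{Cluster designs} (Theorem \ref{thm:cluster}). In the Gaussian model on random graphs with $d\gg\log n$, assigning clusters of size $o(n)$ by fair coins is never asymptotically minimax. The loss is unbounded as $h\downarrow1/2$.
\item \emph{Unknown threshold} (Theorems \ref{thm:design} and \ref{thm:adapt}). In the Gaussian model, for thresholds near one, the worst-case price is $2$ at the design stage and $4\log\frac1{1-h}$ overall. The latter is attained in MSE, and its constant is sharp for bounds in probability.
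\end{enumerate}

\subsection{Related Works}

Exposure mappings and their Horvitz-Thompson estimators are developed in \cite{aronow}. Most designs for the ATE cluster the graph, deterministically \cite{ugander13}, at random \cite{uganderyin}, or around selected ``egos'' \cite{saintjacques,liu}. In \cite{thiyageswaran26}, the dependence between assignments is optimized for the Horvitz-Thompson estimator.

The closest works optimize over all designs and estimators. Under arbitrary neighborhood interference, the conflict graph design \cite{conflict} has risk $O(\lambda/n)$, where $\lambda$ is the top eigenvalue of the two-hop graph and can be of order $d^2$. Kandiros, Harshaw and S\"avje \cite{khs} develop the minimax theory of that model. Karwa and Airoldi \cite{karwa} allow general exposure mappings. They obtain the rate $d/n$ under restricted growth, and they show that pairwise conflicts do not determine the risk under threshold mappings. The network bounds in these papers are rates. To our knowledge, neither the exact constant nor the least favorable network was known under fractional exposure.

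Several ingredients are borrowed. Sampling desired exposures and then resolving conflicts is the principle of \cite{conflict}, and our Horvitz-Thompson estimator is modified as theirs is. The priority rule behind Theorem \ref{thm:design} is a version of the 1-hop-max rule of \cite{uganderyin}. Our exponential Gaussian weights are those of multiplicative chaos \cite{kahane}. Related combinatorial constraints appear in one-probe data structures \cite{buhrman} and, for $h=1$, in the study of bipartite independent sets \cite{axenovich}.

The logarithmic cost of adaptation, and the arguments that establish it in Gaussian experiments, are due to Lepski \cite{lepski}, Brown and Low \cite{brownlow} and Tsybakov \cite{tsybakov}. Lepski's method is used under interference in \cite{belloni,source}. The additional difficulty here is that the variances at the different thresholds are chosen by the experimenter.

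\subsection{Notation.}
For an assignment $z\in\{0,1\}^n$ we write $x=2z-1$, so that arms are signs $\sigma=\pm1$. We write $\ER$ for the Erd\H{o}s--R\'enyi graph with edge probability $d/n$. The abbreviation ``w.h.p.'' means with probability tending to one over this graph. Designs and estimators may depend on the network, and risks are conditional on it. Thresholds stay fixed as $n\to\infty$, and any limit in $h$ is taken afterwards.

\section{Setup}

A network is a known nonnegative $n\times n$ matrix $W$ whose rows sum to one. The exposure of unit $i$ is $e_i=(Wz)_i$, and $N_i=\{j:W_{ij}>0\}$. For a simple graph with degrees $d_i$, we take $W_{ij}=1/d_i$ on edges, and $W_{ii}=1$ if $i$ is isolated. Let $\Net$ be the set of networks with at most $d$ nonzero entries in each column. It contains all graphs of maximum degree $d$.

Outcomes are $Y_i=y_i(z_i,e_i)$, and the ATE is
\[
\tau=\frac1n\sum_{i=1}^n\{y_i(1,1)-y_i(0,0)\}.
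\]
For $h\in(1/2,1)$, let $\Psi(h)$ be the class of functions on $\{0,1\}\times[0,1]$ that are constant on $\{1\}\times[h,1]$ and constant on $\{0\}\times[0,1-h]$. They are arbitrary elsewhere. Unit $i$ falls in one of these two regions when
\[
x_i=\sigma\quad\text{and}\quad\sigma(Wx)_i\ge 2h-1,
\]
and we then call it \emph{$(\sigma,h)$-exposed}. Let $n_\sigma(z,h)$ be the number of such units, and put
\[
v(z,h)=\frac nd\left(\frac1{n_+(z,h)}+\frac1{n_-(z,h)}\right)\in(0,\infty].
\]

\subsection{Toy example: voting on a random graph}

The following informal calculation motivates the constant. On $\ER$, sample $an/d$ units to be exposed to treatment and $bn/d$ to be exposed to control. Each sampled unit asks all its neighbors to join its arm. A typical unit receives $A\sim\Poi(a)$ votes for treatment and, independently, $B\sim\Poi(b)$ votes for control. A neighbor of a sampled treated unit sees the tally $(A+1,B)$, and a neighbor of a sampled control unit sees $(A,B+1)$. Thus we need a test between these two laws whose two error probabilities are at most $1-h$. By Proposition \ref{prop:dual} below, the infimum of $1/a+1/b$ over pairs admitting such a test is
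\begin{equation}\label{eq:kappa}
\kappa(h)=\inf\left\{\frac1a+\frac1b\;:\;a,b>0,\ \min_{0\le w\le1}\E\left|w\frac Aa-(1-w)\frac Bb\right|\ge2h-1\right\}.
\end{equation}
For comparison, let $c_h>0$ solve $(1-e^{-c})/c=2h-1$. Taking $a=b$ and obeying one randomly chosen voter, which amounts to a cluster design, gives the value $4/c_h$.

\begin{proposition}[Size of the constant]\label{prop:kappa}
For $h\in(1/2,1)$,
\[
4(2h-1)^2\le\kappa(h)<\frac4{c_h}\le\frac1{1-h}.
\]
Moreover, $\kappa(h)\sim2\pi(2h-1)^2$ as $h\downarrow1/2$, and $\kappa(h)\sim1/(1-h)$ as $h\uparrow1$.
\end{proposition}

Simple majority with $a=b$ gives $\kappa(0.75)\le1.80$ and $\kappa(0.6)\le0.26$. The corresponding values of $4/c_h$ are about $2.51$ and $0.81$.

\section{Constructing assignments by voting}\label{sec:design}

A \emph{request} is a finite list of labels $s$, each with an arm $\sigma_s$, a threshold $h_s\in(1/2,1)$ and a rate $\lambda_s>0$. An assignment \emph{meets} the request if there are disjoint sets $S_s$ of $(\sigma_s,h_s)$-exposed units with $|S_s|\ge\lambda_sn/d$.

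Let $X$ have independent coordinates $X_s\sim\Poi(\lambda_s)$, and let $\one_s$ be the $s$th unit vector. A \emph{rule} is a function $\phi$ from tallies to $[-1,1]$. The request is \emph{feasible} if some rule satisfies
\begin{equation}\label{eq:feasible}
\sigma_s\,\E\phi(X+\one_s)\ge2h_s-1\qquad\text{for all }s.
\end{equation}

\begin{proposition}[Feasible requests]\label{prop:dual}
(a) A request is feasible if and only if
\begin{equation}\label{eq:dual}
\E\Big|\sum_s\sigma_sw_sX_s\Big|\ge\sum_s(2h_s-1)\lambda_sw_s\qquad\text{for all }w\ge0.
\end{equation}
The rule can then be taken to be a weighted vote: for some nonzero $w\ge0$, it equals $\sign(\sum_s\sigma_sw_sX_s)$ except at ties.

(b) Lowering rates preserves feasibility. If all rates of a feasible request are multiplied by $\theta\in(0,1)$, all inequalities in \eqref{eq:feasible} can be made strict.
\end{proposition}

A \emph{vote design} uses a rule $\phi$, multipliers $m_{is}\ge0$, and a set $M_j^\circ$ of at most $d$ voters for each unit $j$. All draws below use independent randomness.
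\begin{enumerate}
\item Unit $i$ draws $Q_{is}\sim\Poi(\lambda_sm_{is}/d)$ ballots with label $s$.
\item Unit $j$ forms the tally $X_{js}=\sum_{i\in M_j^\circ}Q_{is}+Q'_{js}$, with padding $Q'_{js}\sim\Poi(\lambda_s(1-|M_j^\circ|/d))$. It then draws a sign $x_j^0$ with mean $\phi(X_j)$.
\item A unit holding exactly one ballot is a \emph{seed}, and receives the arm of its label. Every other unit $j$ receives $x_j^0$.
\end{enumerate}
The \emph{plain} design has $m_{is}=1$ and $M_j^\circ=\{i:W_{ij}>0\}$. It gives each seed nearly the right exposure on average. On a general network this is not enough, because one opposing seed can take many neighbors at once.

The \emph{tilted} design turns such overlaps into an advantage. It draws a Gaussian field that is correlated wherever neighborhoods overlap, and places treated seeds where the field is high and control seeds where it is low. A neighbor involved in a large overlap can then read the arm of the seed from the field. The other neighbors hold nearly independent votes.

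\paragraph{The field.}
Let $\mu_j=n^{-1}\sum_iW_{ij}$, viewed as a probability measure, and set
\[
V=\{i:\mu(N_i)\le\sqrt{d/n}\},\qquad M_j=\{i\in V:W_{ij}>0\}.
\]
With independent standard normal variables $\xi_i,\xi_j'$, define
\[
G_j=\frac1{\sqrt d}\sum_{i\in M_j}\xi_i+\sqrt{1-\frac{|M_j|}d}\;\xi'_j,\qquad
g_i=\sum_jW_{ij}G_j,\qquad
T_j=G_j+\frac1d\sum_{k\in M_j}g_k.
\]
Write $\Gamma_{jl}=\Cov(G_j,G_l)$ and $K_{ik}=\Cov(g_i,g_k)$. Then $\Gamma_{jj}=1$, and $\Gamma_{jl}=|M_j\cap M_l|/d$ for $j\ne l$. Also $0\le K_{ik}\le1$ and $\Var T_j\le4$. For $i\in M_j$, put
\begin{equation}\label{eq:chi}
\chi_{ij}=\Cov(g_i,T_j)=\sum_lW_{il}\Gamma_{jl}+\frac1d\sum_{k\in M_j}K_{ik}.
\end{equation}

\paragraph{The scale.}
Fix $\delta\in(0,1)$. Define $\gamma_0=1$, $\beta_q=2\delta^{-1/2}/\gamma_q$ and $\gamma_{q+1}=\delta^2e^{-3\beta_q^2}$, so that $\gamma_q$ decreases. Give the pair $(i,j)$ the weight $W_{ij}/n$. These weights sum to at most one. Hence, for some $q\le1/\delta$, the pairs with $\gamma_{q+1}<\chi_{ij}\le\gamma_q$ have total weight at most $\delta$. Set $\beta=\beta_q$. Every other pair with $i\in M_j$ is either
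\begin{equation}\label{eq:heavy}
\text{\emph{heavy}: }\ \beta\chi_{ij}>2\delta^{-1/2},\qquad\text{or}\qquad
\text{\emph{light}: }\ e^{3\beta^2}\chi_{ij}\le\delta^2.
\end{equation}

\paragraph{The assignment.}
Given the field, run the vote design with
\[
m_{is}=\one\{i\in V\}\exp(\sigma_s\beta g_i-\beta^2K_{ii}/2),\qquad
M_j^\circ=\{i\in M_j:(i,j)\text{ is light}\}.
\]
There is one exception: a non-seed $j$ with $|T_j|>\delta^{-1/2}$ receives $\sign T_j$.

\section{Theoretical Results}

All proofs are in Appendix \ref{appendix}.

\subsection{Exposure counts}

\begin{assumption}[Degree growth]\label{as:degree}
The integers $d=d_n$ satisfy $d\to\infty$ and $d/n\to0$.
\end{assumption}

\begin{theorem}[Universality]\label{thm:universal}
Suppose Assumption \ref{as:degree} holds, and fix a request.

(a) If it is feasible and $\theta\in(0,1)$, then for all large $n$ and every $W\in\Net$, some assignment meets the request with rates $\theta\lambda_s$. A tilted vote design, whose rates, rule and $\delta$ depend only on the request and $\theta$, produces one with probability at least $1/2$.

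(b) If it is not feasible, then w.h.p.\ no assignment on $\ER$ meets it.
\end{theorem}

Thus, to first order, no network of maximum degree $d$ is more restrictive than the random graph. The theorem involves no outcome model.

\subsection{Known thresholds}

\begin{assumption}[Shared response]\label{as:gauss}
$y_i(z_i,e_i)=\psi(z_i,e_i)+\epsilon_i$, where the $\epsilon_i$ are independent standard normal variables, independent of the network and the assignment.
\end{assumption}

Under this assumption $\tau=\psi(1,1)-\psi(0,0)$. For a design $\mathcal D$, meaning any law for the assignment $Z$, define
\[
R(W,\mathcal D,h)=\inf_{\hat\tau}\sup_{\psi\in\Psi(h)}\E(\hat\tau-\tau)^2,\qquad
R(W,h)=\inf_{\mathcal D}R(W,\mathcal D,h).
\]

\begin{theorem}[Minimax risk]\label{thm:risk}
Under Assumptions \ref{as:degree} and \ref{as:gauss}, for each $h\in(1/2,1)$,
\[
\sup_{W\in\Net}R(W,h)=(\kappa(h)+o(1))\frac dn.
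\]
The same holds for the supremum over simple graphs of maximum degree at most $d$. Moreover, $(n/d)R(\ER,h)\to\kappa(h)$ in probability.
\end{theorem}

\begin{remark}
The upper bound is attained by the difference in means of the exposed units. It needs only that, given the assignment, the errors are centered and uncorrelated with variance at most one. It therefore also covers heterogeneous responses drawn i.i.d.\ from a population, independently of the network, when the target is the population effect.
\end{remark}

We next turn to the finite population setting used in \cite{source}.

\begin{assumption}[Fixed outcomes]\label{as:fixed}
The functions $y_i\in\Psi(h)$ are non-random, take values in $[-1,1]$, and are otherwise unrelated.
\end{assumption}

\begin{assumption}[Small overlaps]\label{as:overlap}
$W_{ii}=0$ for all $i$, and
$\omega:=\max_{i\ne k}\sum_{j\in N_k\cup\{k\}}W_{ij}=o(1/\log n)$.
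\end{assumption}

For the plain design with one label per arm, let $S_\pm$ be the two sets of seeds and $p_\pm=\PP(i\in S_\pm)$. We use the Horvitz-Thompson estimator
\begin{equation}\label{eq:ht}
\hat\tau_{\rm HT}=\frac1n\sum_{i=1}^n\left(\frac{\one\{i\in S_+\}}{p_+}-\frac{\one\{i\in S_-\}}{p_-}\right)Y_i.
\end{equation}

\begin{theorem}[Finite population]\label{thm:fixed}
Suppose Assumptions \ref{as:degree} and \ref{as:fixed} hold, with $h\in(1/2,1)$.

(a) For each $\kappa'>\kappa(h)$ there are rates and a rule with the following property. Along every sequence $W\in\Net$ satisfying Assumption \ref{as:overlap}, the plain design gives $\sup_y\E(\hat\tau_{\rm HT}-\tau)^2\le\kappa'd/n$ for all large $n$.

(b) If $\log n\ll d\ll n/\log n$, then on $\ER$,
\[
\frac nd\,\inf_{\mathcal D,\hat\tau}\ \sup_y\ \E(\hat\tau-\tau)^2\longrightarrow\kappa(h)\quad\text{in probability}.
\]
\end{theorem}

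Part (a) needs some restriction on overlaps. On disjoint cliques of size $d+1$, each clique can expose only one arm. Outcomes that are constant within cliques then give an ordinary experiment with $n/(d+1)$ units. Its minimax risk is $(4+o(1))d/n$ \cite[Theorem 6.1.1]{karwa}, whereas $\kappa(h)<4$ for $h\le3/4$.

A \emph{fair cluster design} chooses a partition of the units, possibly at random, and assigns its parts by independent fair coins.

\begin{theorem}[Cluster designs]\label{thm:cluster}
Suppose Assumptions \ref{as:degree} and \ref{as:gauss} hold and $d\gg\log n$. Fix $h\in(1/2,1)$ and a sequence $\zeta_n\to0$. W.h.p., every fair cluster design with parts of size at most $\zeta_nn$ has
\[
R(\ER,\mathcal D,h)\ge\left(\frac4{c_h}-o(1)\right)\frac dn.
\]
\end{theorem}

By Proposition \ref{prop:kappa}, the ratio of $4/c_h$ to $\kappa(h)$ always exceeds one. It is asymptotic to $2/(\pi(2h-1))$ as $h\downarrow1/2$.

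\subsection{Unknown thresholds}

Suppose first that the assignment must be made before $h$ is known, or that results will be reported at several thresholds.

\begin{theorem}[One design for all thresholds]\label{thm:design}
Suppose Assumptions \ref{as:degree} and \ref{as:gauss} hold.

(a) There is a sequence $\bar h_n\to1$ such that, for all large $n$, every $W\in\Net$ has an assignment $z^*$ with
\[
n_\pm(z^*,h)\ge(1-h)\frac nd\qquad\text{for all }h\in(1/2,\bar h_n].
\]
Its risk is at most $2d/((1-h)n)$ at all these thresholds.

(b) For each $\rho\in(0,2)$ and $h_0\in(1/2,1)$ there is a finite set $H\subset[h_0,1)$, whose size depends only on $\rho$, such that w.h.p.\ every design $\mathcal D$ satisfies
\[
R(\ER,\mathcal D,h)\ge\frac{\rho\,d}{(1-h)n}\qquad\text{for some }h\in H.
\]
\end{theorem}

Since $\kappa(h)\sim1/(1-h)$, the price near $h=1$ is exactly $2$. Now suppose that the threshold is never revealed. For an arbitrary response $\psi$, define
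\[
b_\psi(h)=\sup_{e\ge h}|\psi(1,e)-\psi(1,1)|+\sup_{e\le1-h}|\psi(0,e)-\psi(0,0)|,\qquad
r_n(h)=\frac{d}{(1-h)n}\log\frac1{1-h}.
\]

\begin{theorem}[Data-adaptive thresholds]\label{thm:adapt}
Suppose Assumptions \ref{as:degree} and \ref{as:gauss} hold.

(a) Under the assignment $z^*$, there is an estimator $\tilde\tau$, not depending on $h$, such that for each $h\in(1/2,1)$, all large $n$, all $W\in\Net$ and all $\psi$,
\[
\sqrt{\E(\tilde\tau-\tau)^2}\le b_\psi(h)+\sqrt{\bar\kappa(h)\,d/n}.
\]
Here $\bar\kappa$ is a fixed finite function with $\bar\kappa(h)\sim\frac4{1-h}\log\frac1{1-h}$ as $h\uparrow1$. Moreover, for every $c>4$,
\[
\lim_{h\uparrow1}\ \limsup_{n\to\infty}\ \sup_{W\in\Net}\ \sup_{\psi\in\Psi(h)}\PP\{(\tilde\tau-\tau)^2\ge c\,r_n(h)\}=0.
\]

(b) For each $c\in(0,4)$ there is $p>0$ with the following property. For every $C<\infty$ and $h_0\in(1/2,1)$ there is a finite set $H\subset[h_0,1)$ such that, w.h.p.\ on $\ER$, every design and estimator with MSE at most $Cd/n$ at $\psi\equiv0$ satisfy
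\[
\max_{h\in H}\ \sup_{\psi\in\Psi(h)}\PP\{(\hat\tau-\tau)^2\ge c\,r_n(h)\}\ge p.
\]
\end{theorem}

The hypothesis in (b) holds for any procedure that attains the rate $d/n$ at even one threshold.

\section{Discussion}

The worst-case cost of a fixed exposure threshold reduces to the Poisson problem \eqref{eq:kappa}. The authors of \cite{source} also suggest using different thresholds $h_1$ and $h_0$ for the two arms. Theorems \ref{thm:risk} and \ref{thm:fixed} hold in that case with the same proofs, once the constraint for each $w$ in \eqref{eq:kappa} has right-hand side $w(2h_1-1)+(1-w)(2h_0-1)$.

Our results are asymptotic, and we report no simulations. The plain design is easy to run. The tilted design, in contrast, selects $\beta$ from a sequence that grows like a tower, so our proof of Theorem \ref{thm:universal}(a) needs extremely large $d$ and $n/d$. Theorem \ref{thm:risk} describes the hardest network, and particular networks can be much easier. On a power of a cycle, for example, treating one half of the cycle exposes almost everyone. Finally, Theorem \ref{thm:adapt}(b) shows that the logarithm is necessary in MSE along a sequence of thresholds tending to one, but it does not identify the best constant for that loss.

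\appendix
\section{Appendix / supplemental material}\label{appendix}

\subsection*{Notation}
We write $\Lambda=\sum_s\lambda_s$. In a simple graph, $D_j(S)$ is the number of neighbors of $j$ in $S$. We often use the identity
\begin{equation}\label{eq:stein}
\E[Qf(Q)]=\lambda\,\E f(Q+1),\qquad Q\sim\Poi(\lambda).
\end{equation}

\subsection{Proofs to Propositions \ref{prop:kappa} and \ref{prop:dual}}

\begin{proof}[Proof to Proposition \ref{prop:dual}]
(a) By \eqref{eq:stein}, feasibility means that
\[
\max_\phi\min_w\Big\{\E\Big[\phi(X)\sum_s\sigma_sw_sX_s\Big]-\sum_s(2h_s-1)\lambda_sw_s\Big\}\ge0,
\]
where $w$ ranges over the simplex. The vectors $(\E[X_s\phi(X)])_s$ form a compact convex set, so the minimax theorem gives a saddle point. For fixed $w$, the maximizing rules are those equal to $\sign(\sum_s\sigma_sw_sX_s)$ except at ties. Both claims follow.

(b) Let $X'$ be a Poisson vector whose rates are the amounts removed. The rule $\phi'(k)=\E\phi(k+X')$ leaves the left side of \eqref{eq:feasible} unchanged at the lower rates. If all rates were lowered, $X'$ has full support. Now reset $\phi'(\one_s)$ to $\sigma_s$ for every $s$. The tally $\one_s$ enters only the $s$th constraint, with positive probability. So that constraint becomes strict unless $\phi'(\one_s)$ was already $\sigma_s$. In that case $\phi(\one_s+\cdot)\equiv\sigma_s$, and the left side equals $1>2h_s-1$.
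\end{proof}

In particular, $\kappa(h)$ is the infimum of $1/a+1/b$ over feasible requests with one label per arm, threshold $h$ and rates $(a,b)$.

\begin{proof}[Proof to Proposition \ref{prop:kappa}]
Taking $w=1/2$ in \eqref{eq:kappa} gives
\begin{equation}\label{eq:half}
2h-1\le\tfrac12\E|A/a-B/b|\le\tfrac12\sqrt{1/a+1/b},
\end{equation}
which is the first bound. If $a=b=c/2$, convexity and symmetry put the minimum in \eqref{eq:kappa} at $w=1/2$, where it equals $\E|A-B|/c$. Given $A+B$, the difference $A-B$ is a sum of $A+B$ fair signs. Hence
\[
\E|A-B|>\E\Big[\frac{(A-B)^2}{A+B};\,A+B>0\Big]=1-e^{-c}.
\]
By continuity some $c>c_h$ is feasible, so $\kappa(h)<4/c_h$. The inequality $(1-e^{-c})/c\ge1-c/2$ gives $c_h\ge4(1-h)$.

As $h\downarrow1/2$ we have $\kappa(h)\to0$, so only pairs with $a,b\to\infty$ matter. For these, the central limit theorem and uniform integrability show that the middle term of \eqref{eq:half} is asymptotic to $\sqrt{(1/a+1/b)/(2\pi)}$. The first inequality in \eqref{eq:half} is necessary for feasibility, and it is sufficient when $a=b$. Thus $\kappa(h)\sim2\pi(2h-1)^2$.

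Finally, put $u=1-h$. If $(a,b)$ is feasible, so is $(a',b')=(\min(a,\sqrt u),\min(b,\sqrt u))$. At these rates, \eqref{eq:dual} with $w=(1,1)$ gives
\[
u(a'+b')\ge\E\min(A,B)\ge(1-e^{-a'})(1-e^{-b'})\ge a'b'(1-\sqrt u).
\]
Therefore $1/a+1/b\ge1/a'+1/b'-2/\sqrt u\ge1/u-3/\sqrt u$, which gives the limit as $h\uparrow1$.
\end{proof}

\subsection{Proof to Theorem \ref{thm:universal}}

\begin{proof}[Proof to Theorem \ref{thm:universal}(a)]
Replace $\lambda$ by $\sqrt\theta\lambda$ and $\theta$ by $\sqrt\theta$. By Proposition \ref{prop:dual}(b), we may then assume that a rule $\phi$ satisfies \eqref{eq:feasible} with slack $\eta>0$. Run the tilted design. Below, $C$ denotes constants depending only on $\Lambda$ and $\eta$. Since $\beta$ is bounded in terms of $\delta$, all $o(1)$ terms are uniform in $W$ for fixed $\delta$. We use
\begin{equation}\label{eq:exp}
|e^{\pm\beta^2t}-1|\le e^{\beta^2}t,\qquad0\le t\le1.
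\end{equation}

\emph{Step 1: there are enough ballots.}
The column restriction gives $\mu_j\le d/n$ and $\sum_i\mu(N_i)\le d$. Hence $n-|V|\le\sqrt{nd}=o(n)$, and
\[
\frac1{n^2}\sum_{i,k}K_{ik}=\Var\sum_j\mu_jG_j\le\frac1d\sum_{i\in V}\mu(N_i)^2+\sum_j\mu_j^2\le\sqrt{d/n}+d/n.
\]
The total $\sum_iQ_{is}$ has mean $\lambda_s|V|/d$. By \eqref{eq:exp}, its variance is at most
\[
\frac{\lambda_sn}d+\frac{\lambda_s^2e^{\beta^2}}{d^2}\sum_{i,k}K_{ik}=o(n^2/d^2).
\]
Thus $(d/n)\sum_iQ_{is}\to\lambda_s$ in probability.

\emph{Step 2: the design as seen from a ballot.}
Call an $s$-ballot \emph{wasted} if its holder has another ballot or is not $(\sigma_s,h_s)$-exposed. Fix $i\in V$ and $s$. We take $\sigma_s=1$, the other case being symmetric. Define a law $\PP^*$ by reweighting the field by $m_{is}$, drawing the ballots as usual, and giving $i$ one extra $s$-ballot. By \eqref{eq:stein}, the expected number of wasted $s$-ballots at $i$ is
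\begin{equation}\label{eq:palm}
\frac{\lambda_s}d\,\PP^*(\text{the extra ballot is wasted}).
\end{equation}
The reweighting preserves the covariances of the field and shifts the mean of each linear functional $F$ of it by $\beta\Cov(g_i,F)$. So for $k,l\in V$ and any label $p$,
\begin{equation}\label{eq:moments}
\E^*m_{kp}=e^{\sigma_p\beta^2K_{ik}},\qquad
\Cov^*(m_{kp},m_{lp})=\E^*m_{kp}\,\E^*m_{lp}\,(e^{\beta^2K_{kl}}-1)\le e^{3\beta^2}K_{kl}.
\end{equation}
Let $O_j$ be the event that $j$ holds a ballot other than the extra one. Then $\PP^*(O_j)\le\Lambda e^{\beta^2}/d=o(1)$.

Under $\PP^*$, the variable $T_j$ has mean $\beta\chi_{ij}$ and variance at most $4$. By \eqref{eq:heavy} and Chebyshev's inequality,
\begin{equation}\label{eq:T}
\PP^*(T_j\le\delta^{-1/2})\le4\delta\ \text{ if $(i,j)$ is heavy},\qquad
\PP^*(|T_j|>\delta^{-1/2})\le5\delta\ \text{ if $(i,j)$ is light}.
\end{equation}

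\emph{Step 3: light neighbors see the intended Poisson law.}
Let $(i,j)$ be light. Given the field, $X_j-\one_s$ has independent Poisson coordinates with means $\lambda_p(1+\Delta_{jp})$, where
\[
\Delta_{jp}=\frac1d\sum_{k\in M_j^\circ}(m_{kp}-1).
\]
The pair $(i,j)$ is light, and so is $(k,j)$ for every $k\in M_j^\circ$. By \eqref{eq:exp}, \eqref{eq:moments} and the second term of \eqref{eq:chi},
\[
|\E^*\Delta_{jp}|\le e^{\beta^2}\chi_{ij}\le\delta^2,\qquad
\Var^*\Delta_{jp}\le\frac{e^{3\beta^2}}d\sum_{k\in M_j^\circ}\chi_{kj}\le\delta^2.
\]
Let $\rho=\E\phi(X+\one_s)$, and let $\bar x_j$ be the conditional mean of $x_j^0$ given the field, under $\PP^*$. The total variation distance between Poisson vectors is at most the $\ell_1$ distance between their means. Hence
\begin{equation}\label{eq:mean}
\E^*|\bar x_j-\rho|\le2\sum_p\lambda_p\E^*|\Delta_{jp}|\le4\Lambda\delta.
\end{equation}

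\emph{Step 4: their votes average out.}
Let $(i,j)$ and $(i,l)$ be light, with $j\ne l$. Given the field and the ballots held in $M_j^\circ\cap M_l^\circ$, the signs $x_j^0$ and $x_l^0$ are independent. Given the field, the probability that this set holds a ballot besides the extra one is at most
\[
\pi_{jl}=\frac1d\sum_p\lambda_p\sum_{k\in M_j\cap M_l}m_{kp}.
\]
A $[-1,1]$-valued variable that is constant outside an event of probability $\pi$ has variance at most $4\pi$. So the covariance of $x_j^0$ and $x_l^0$ given the field is at most $4\pi_{jl}$, and $\E^*\pi_{jl}\le\Lambda e^{\beta^2}\Gamma_{jl}$. For $j=l$, the conditional variance is at most $1=\Gamma_{jj}$. The first term of \eqref{eq:chi} now gives
\begin{equation}\label{eq:var}
\E^*\Big(\sum_{j\text{ light}}W_{ij}(x_j^0-\bar x_j)\Big)^2
\le(1+4\Lambda)e^{\beta^2}\sum_{j\text{ light}}W_{ij}\chi_{ij}\le(1+4\Lambda)\delta^2.
\end{equation}

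\emph{Step 5: few ballots are wasted.}
Let $\nu_i$ be the sum of $W_{ij}$ over pairs that are neither heavy nor light, so that $\sum_{i\in V}\nu_i\le\delta n$. Setting $x_i=1$ because $i$ is a seed can only increase $(Wx)_i$. Since $|\rho|\le1$,
\begin{align*}
\rho-(Wx)_i\le{}&2\nu_i+2\sum_jW_{ij}\one\{O_j\}+2\sum_{j\text{ heavy}}W_{ij}\one\{T_j\le\delta^{-1/2}\}\\
&+\sum_{j\text{ light}}W_{ij}\big(|\rho-\bar x_j|+2\cdot\one\{|T_j|>\delta^{-1/2}\}\big)
+\Big|\sum_{j\text{ light}}W_{ij}(x_j^0-\bar x_j)\Big|.
\end{align*}
By \eqref{eq:T}--\eqref{eq:var}, the right side has $\PP^*$-mean at most $2\nu_i+C\delta+o(1)$. The extra ballot is wasted only if $O_i$ occurs or the right side exceeds $\eta$. By Markov's inequality and \eqref{eq:palm}, the expected total number of wasted ballots is at most $(C\delta+o(1))n/d$.

Choose $\delta$ so small that $3C\delta<\frac12(1-\theta)\min_s\lambda_s$. Together with Step 1, this shows that with probability at least $2/3-o(1)$, every label $s$ has at least $\theta\lambda_sn/d$ ballots that are not wasted. Their holders are distinct, and they form the required sets.
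\end{proof}

The converse rests on the fact that there are too few sets of size $O(n/d)$ for any of them to be atypical.

\begin{lemma}\label{lem:uniform}
Suppose Assumption \ref{as:degree} holds. Fix $r$, $C$ and a Lipschitz function $f$ on $\{0,1,\dots\}^r$. W.h.p.\ on $\ER$, uniformly over disjoint sets $S_1,\dots,S_r$ of size at most $Cn/d$,
\begin{equation}\label{eq:uniform}
\frac1n\sum_jf\big(D_j(S_1),\dots,D_j(S_r)\big)=\E f(X)+o(1),
\end{equation}
where the $X_s\sim\Poi(d|S_s|/n)$ are independent. For fixed signs $\sigma_s$ and weights $w_s\ge0$, we also have w.h.p., uniformly over such sets and all assignments,
\begin{equation}\label{eq:star}
\frac dn\sum_sw_s\sum_{i\in S_s}\sigma_s(Wx)_i\le\E\Big|\sum_s\sigma_sw_sX_s\Big|+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Fix the sets, let $S$ be their union, and fix $\delta>0$. The summands with $j\notin S$ are i.i.d.\ Lipschitz functions of independent binomial variables with bounded means. They are therefore uniformly subexponential. By Bernstein's inequality, their sum deviates from its mean by $\delta n$ with probability $e^{-\Omega(n)}$. A Bernoulli$(p)$ variable can be coupled to a $\Poi(p)$ variable within $L^1$ distance $p^2$, so each summand has mean $\E f(X)+O(d/n)$.

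The summands with $j\in S$ contribute $O(|S|+e(S))$, where $e(S)$ counts the edges inside $S$. This count is binomial with mean $O(n/d)$, so it exceeds $\delta n$ with probability $e^{-\Omega(n)}$. There are $\exp(O(n\log d/d))=e^{o(n)}$ choices of the sets, and a union bound proves \eqref{eq:uniform}.

Taking $f$ to be the identity gives $\sum_{i\in S}(d_i-d)=o(n)$ uniformly over $|S|\le Cn/d$. Splitting $S_s$ according to the sign of $d_i-d$ then gives $\sum_{i\in S_s}|d_i-d|=o(n)$. Hence
\[
d\sum_{i\in S_s}(Wx)_i=\sum_{i\in S_s}d_i(Wx)_i+o(n)=\sum_jx_jD_j(S_s)+o(n).
\]
So the left side of \eqref{eq:star} is at most $n^{-1}\sum_j|\sum_s\sigma_sw_sD_j(S_s)|+o(1)$, and \eqref{eq:uniform} applies.
\end{proof}

\begin{proof}[Proof to Theorem \ref{thm:universal}(b)]
Choose $w$ violating \eqref{eq:dual}. If an assignment meets the request, we may take $|S_s|=\lceil\lambda_sn/d\rceil$. The left side of \eqref{eq:star} is then at least $\sum_s(2h_s-1)\lambda_sw_s$. The right side converges to a strictly smaller number, which is a contradiction.
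\end{proof}

\subsection{Proofs to Theorems \ref{thm:risk} and \ref{thm:fixed}}

\begin{proof}[Proof to Theorem \ref{thm:risk}]
For every network and design,
\begin{equation}\label{eq:exact}
R(W,\mathcal D,h)=\frac dn\,\E v(Z,h).
\end{equation}
Indeed, the difference in means of the exposed units gives the upper bound. For the lower bound, let $\psi$ take independent $N(0,t)$ values on the two exposed regions and vanish elsewhere. The Bayes risk is $\E\sum_\pm(n_\pm+1/t)^{-1}$, and we let $t\to\infty$.

Theorem \ref{thm:universal}(a) now gives $\sup_{W\in\Net}\min_zv(z,h)\le\kappa(h)+o(1)$.

For the lower bound on $\ER$, fix $\delta>0$. Consider the finitely many pairs $(a,b)$ for which $1/a$ and $1/b$ are positive multiples of $\delta$ with sum less than $\kappa(h)$. None is feasible, so w.h.p.\ none is met. An assignment with $v(z,h)<\kappa(h)-2\delta$ would meet one of them, as we see by rounding $n/(dn_\pm)$ upward. Thus $\min_zv(z,h)\ge\kappa(h)-o(1)$ w.h.p.

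It remains to pass between average and maximum degree. In $\ER$, delete all edges at vertices of degree above $d+d^{2/3}$. By Chernoff's bound and the Cauchy--Schwarz inequality, the expected number of rows of $W$ that change is at most $O(nd)e^{-\Omega(d^{1/3})}=o(n/d)$. So w.h.p.\ every count $n_\pm(z,h)$ changes by $o(n/d)$. The upper bound for the pruned graph therefore transfers to $\ER$, and the lower bound for $\ER$ transfers to the pruned graph. Starting from the parameter $\lfloor d-2d^{2/3}\rfloor$ in place of $d$ yields simple graphs of maximum degree at most $d$ with risk $(\kappa(h)-o(1))d/n$.
\end{proof}

\begin{proof}[Proof to Theorem \ref{thm:fixed}]
(a) Choose rates $(a,b)$ with $1/a+1/b<\kappa'$ and a rule with slack $\eta>0$ in \eqref{eq:feasible}. Condition on $i$ being a seed with label $s$. For $j\in N_i$, the vector $X_j-\one_s$ is Poisson with rates $(1-1/d)(a,b)$, and $j$ is a seed with probability at most $\Lambda/d$. Hence $\sigma_s\E(Wx)_i\ge2h-1+\eta-O(1/d)$.

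Changing the ballots of a unit $k\ne i$ changes $(Wx)_i$ by at most $b_k=2\sum_{j\in N_k\cup\{k\}}W_{ij}$. We have $b_k\le2\omega$ and $\sum_kb_k\le2(d+1)$, and $k$ holds a ballot with probability at most $\Lambda/d$. Changing the padding and coin of unit $j$ changes $(Wx)_i$ by at most $2W_{ij}\le2\omega$. So the Doob martingale of $(Wx)_i$ has increments at most $2\omega$, and its conditional variances sum to at most
\[
\frac\Lambda d\sum_kb_k^2+4\sum_jW_{ij}^2=O(\omega).
\]
Freedman's inequality \cite{freedman} bounds the probability of a one-sided deviation $t$ by $\exp(-t^2/(2V+2bt))$, when the increments are at most $b$ and the variances sum to at most $V$. Thus $i$ fails to be exposed with probability $e^{-\Omega(1/\omega)}$. All seeds are therefore exposed with probability $1-O(n^{-5})$.

On this event, \eqref{eq:ht} agrees with the statistic that uses $y_i(1,1)$ on $S_+$ and $y_i(0,0)$ on $S_-$. That statistic is unbiased and has independent summands. Its variance is at most
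\[
\frac1n\Big(\frac1{p_+}+\frac1{p_-}\Big)=e^{\Lambda/d}\Big(\frac1a+\frac1b\Big)\frac dn.
\]
Since $|\hat\tau_{\rm HT}|=O(d)$, the exceptional event contributes $O(d^2n^{-5})$ to the MSE.

(b) W.h.p.\ all degrees are $(1+o(1))d$. The number of common neighbors of two units is binomial with mean at most $d^2/n$. By a union bound, w.h.p.\ all these numbers are $O(1)$ if $d\le n^{1/3}$, and $O(d^2/n+\log n)$ otherwise. So Assumption \ref{as:overlap} holds, and (a) gives the upper bound.

For the lower bound, fix $t\in(0,1)$. Draw $\theta_+$ and $\theta_-$ independently from the density $t^{-1}\cos^2(\pi\theta/(2t))$ on $[-t,t]$, whose Fisher information is $\pi^2/t^2$. Let the values of the $y_i$ on the two exposed regions be independent signs with means $\theta_\pm$, and let $y_i$ vanish elsewhere. Each observed sign carries information at most $1/(1-t^2)$.

The van Trees inequality \cite{gill} bounds a Bayes risk from below by the reciprocal of the expected Fisher information plus the prior information. The two posteriors are independent. So for any design, the Bayes risk for $\theta_+-\theta_-$ is at least
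\[
(1-t^2)\min_z\sum_\pm\frac1{n_\pm(z,h)+\pi^2/t^2}\ge(1-t^2)(\kappa(h)-o(1))\frac dn.
\]
The last step uses the bound on $\min_zv$ from the previous proof, and the fact that both counts diverge when the sum is $O(d/n)$. Finally, $\E(\tau-\theta_++\theta_-)^2\le2/n=o(d/n)$. Apply the triangle inequality in $L^2$ and let $t\downarrow0$.
\end{proof}

\subsection{Proof to Theorem \ref{thm:cluster}}

\begin{proof}
Let $\mathbf A$ be the adjacency matrix. For $d\ge\log n$, w.h.p.\ $\|\mathbf A-\E\mathbf A\|=O(\sqrt d)$ \cite[Theorem 5.2]{lei}. In our regime, all degrees are also $(1+o(1))d$ w.h.p. Condition on the partition, with parts $P$ and signs $x_P$. All bounds below are uniform in the partition. Put $q_{iP}=D_i(P)/d-|P|/n$. For an absolute constant $C_0$,
\[
\sum_iq_{iP}^2\le\frac{C_0|P|}d,\qquad\sum_P|q_{iP}|\le3,\qquad
\frac{(\mathbf Ax)_i}d=\frac1n\sum_jx_j+\sum_Pq_{iP}x_P.
\]
The average $n^{-1}\sum_jx_j$ is centered with variance at most $\zeta_n$.

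Fix a small $\eta>0$ and let $\delta=\eta^6$. Call $(i,P)$ large if $q_{iP}>\delta$. The other pairs have $|q_{iP}|\le\delta$ once $\zeta_n\le\delta$. Let $F_i$ be the sum of $q_{iP}x_P$ over those other pairs. The fourth moment bound for fair signs gives
\[
\E F_i^4\le3\Big(\sum_{P\text{ not large}}q_{iP}^2\Big)^2\le9\delta\sum_Pq_{iP}^2.
\]
Hence, with probability at least $1-9C_0\eta$, at most $\eta n/d$ units have $|F_i|>\eta$. Outside a further event of probability $o(1)$, every other exposed unit lies in
\[
S=\Big\{i:\sum_{P\text{ large}}q_{iP}\ge2h-1-2\eta\Big\}.
\]

We now bound $c=d|S|/n$. Let $S_P=\{i\in S:(i,P)\text{ is large}\}$. Then $|S_P|\le C_1|P|/d$ with $C_1=C_0/\delta^2$, and so $c\le C_1$. For a fixed integer $m$, merge the parts greedily into at most $m$ groups $U$ of size at most $2n/m$. The set $S_U=\bigcup_{P\subset U}S_P$ has size at most $2C_1n/(md)$, and
\[
(2h-1-2\eta)\,d|S|\le\sum_U\sum_{j\in U}D_j(S_U)\le\sum_j\min(D_j(S),1)+\sum_U\sum_j(D_j(S_U)-1)_+.
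\]
Apply \eqref{eq:uniform} to these $m+1$ or fewer sums, using $\E(\Poi(t)-1)_+\le t^2/2$. We get
\[
(2h-1-2\eta)c\le1-e^{-c}+2C_1^2/m+o(1).
\]
Take $m\ge4C_1^2/\eta$. For large $n$ this gives $c\le c(\eta)$, where $c(\eta)\to c_h$ as $\eta\to0$. Since $1/n_++1/n_-\ge4/(n_++n_-)$,
\[
\E v(Z,h)\ge(1-9C_0\eta-o(1))\frac4{c(\eta)+\eta}.
\]
Let $\eta\downarrow0$ and use \eqref{eq:exact}.
\end{proof}

\subsection{Proofs to Theorems \ref{thm:design} and \ref{thm:adapt}}

\begin{proof}[Proof to Theorem \ref{thm:design}]
(a) Let $u_0=1/2$ and $u_k=(u_{k-1}+1-e^{-u_{k-1}})/2$. Then $1-e^{-u_{k-1}}<u_k<u_{k-1}$, and $u_k\to0$. Fix $m$. For each arm, take labels at levels $k=1,\dots,m$ with thresholds $1-u_k$. Choose their rates so that the levels $k,\dots,m$ have total rate $u_{k-1}$.

Use the rule that obeys a ballot of the highest level present. A ballot of level $k$ gets its arm whenever there is no opposing ballot of level at least $k$. This has probability $e^{-u_{k-1}}>1-u_k$. The request is therefore feasible, and remains so after a slight increase of all rates. By Theorem \ref{thm:universal}(a), it is met on every $W\in\Net$ for large $n$.

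If $u_k\le1-h\le u_{k-1}$, the units with levels $k,\dots,m$ are exposed at threshold $h$. Each arm has at least $u_{k-1}n/d\ge(1-h)n/d$ of them. Let $m\to\infty$ slowly with $n$, and put $\bar h_n=1-u_m$. The risk bound follows from \eqref{eq:exact}.

(b) Now let $u_0=1-h_0$ and $H=\{1-u_0e^{-k\delta}:0\le k\le m\}$, with $\delta<1/2$ and $m$ chosen below. Put $T=m\delta$, $\alpha_1=u_0e^{-T}$ and $\alpha_2=\delta u_0$, and assume $\alpha_1<\alpha_2$.

Consider an assignment with $v(z,h_0)\le1/\alpha_2$, and write $a_\pm(u)=(d/n)\,n_\pm(z,1-u)$. Then $a_\pm(u_0)\ge\alpha_2$. For $\alpha\in[\alpha_1,\alpha_2]$, let $S_\pm$ consist of the $\lfloor\alpha n/d\rfloor$ units in each arm with the smallest values of $|z_i-e_i|$. These values are at most $u_0$, and $x_i(Wx)_i=1-2|z_i-e_i|$. Applying \eqref{eq:star} with $w=(1,1)$ gives, uniformly in $z$ and $\alpha$,
\[
\sum_\pm\int_0^{u_0}(\alpha-a_\pm(u))_+\,du\ge\frac dn\sum_{i\in S_+\cup S_-}|z_i-e_i|\ge\E\min(A,B)-o(1),
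\]
where $A,B$ are independent $\Poi(\alpha)$. Here $\E\min(A,B)\ge(1-e^{-\alpha})^2\ge(1-\delta)\alpha^2$.

Multiply by $\alpha^{-3}$ and integrate over $[\alpha_1,\alpha_2]$. The integral of $(\alpha-a)_+\alpha^{-3}$ over this interval is at most $\min(1/\alpha_1,1/(2a))$. We use the first bound for $u\le\alpha_1$ and the second for $u>\alpha_1$, and obtain
\begin{equation}\label{eq:logavg}
2+\frac12\int_{\alpha_1}^{u_0}v(z,1-u)\,du\ge(1-\delta)\Big(T-\log\frac1\delta\Big)-o(1).
\end{equation}

Suppose that a design has $(1-h)\E v(Z,h)<\rho$ for all $h\in H$. By Markov's inequality, \eqref{eq:logavg} applies to $Z$ with probability at least $1-2\delta$. By monotonicity in the threshold, $\E v(Z,1-u)\le e^\delta\rho/u$ on $[\alpha_1,u_0]$. Taking expectations,
\[
2+\tfrac12e^\delta\rho T\ge(1-2\delta)(1-\delta)\Big(T-\log\frac1\delta\Big)-o(1).
\]
This is false when $\delta$ is small and then $m$ is large, both in terms of $\rho$ alone. The claim follows from \eqref{eq:exact}.
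\end{proof}

\begin{proof}[Proof to Theorem \ref{thm:adapt}]
(a) For the integers $k\ge1$ with $h_k:=1-e^{-\sqrt k}\le\bar h_n$, let $\hat\tau_k$ be the difference in means at threshold $h_k$. Its noise $\xi_k=\hat\tau_k-\E\hat\tau_k$ is Gaussian, with variance at most $s_k^2=2e^{\sqrt k}d/n$. Define
\[
\ell_k=\big(2\sqrt k+4\log k\big)^{1/2},\qquad I_k=[\hat\tau_k-\ell_ks_k,\ \hat\tau_k+\ell_ks_k].
\]
Start from $\hat\tau_1$, project successively onto $I_2,I_3,\dots$, and call the result $\tilde\tau$.

Let $j=\lceil\log^2(1-h)\rceil$, so that $h_j\ge h$, and take $n$ large enough that $h_j\le\bar h_n$. For $k\ge j$, the bias of $\hat\tau_k$ is at most $b_\psi(h)$. After step $j$ the estimate lies in $I_j$. The projection of a point onto an interval lies between that point and any point of the interval. So step $k$ leaves an error no larger than the greater of the previous error and the distance from $\tau$ to $I_k$. Hence
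\[
|\tilde\tau-\tau|\le b_\psi(h)+\ell_js_j+|\xi_j|+\max_{k>j}(|\xi_k|-\ell_ks_k)_+.
\]
We have $\E(|\xi_k|-\ell_ks_k)_+^2\le s_k^2e^{-\ell_k^2/2}=2d/(k^2n)$, and these bounds sum over $k\ge2$ to less than $s_j^2$. The two random terms therefore have total $L^2$ norm at most $2s_j$. This proves the risk bound with
\[
\bar\kappa(h)=2e^{\sqrt j}(\ell_j+2)^2\sim\frac4{1-h}\log\frac1{1-h}.
\]
As $h\uparrow1$, we have $\ell_j^2s_j^2\sim4r_n(h)$ and $\ell_j\to\infty$. Markov's inequality for the squared random terms gives the statement in probability.

(b) Fix $\sqrt c<\rho<\rho'<2$. Take $H$ from Theorem \ref{thm:design}(b) with $\rho'$ in place of $\rho$. We are free to increase $h_0$, which does not change $|H|$. Applied to deterministic designs, that theorem says that w.h.p.\ every $z$ has some $h\in H$ with
\[
A_++A_-\ge\rho',\qquad A_\pm=\frac{(1-h)n}{d\,n_\pm(z,h)}.
\]
The $w\in[0,1]$ with $\rho w\le A_+$ and $\rho(1-w)\le A_-$ form an interval. It contains $0$ or $1$, or has length at least $\rho'/\rho-1$. So it meets a finite grid $F$ depending only on $\rho$ and $\rho'$. For any design, some pair $(h,w)\in H\times F$ therefore satisfies both inequalities on a set $\mathcal E$ of assignments of probability at least $2p:=1/(|H||F|)$.

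Put $L=\log\frac1{1-h}$ and $\tau=\rho\sqrt{r_n(h)}$. Let $\psi$ equal $w\tau$ on the treated exposed region, $-(1-w)\tau$ on the control one, and zero elsewhere. Then $\psi\in\Psi(h)$ has effect $\tau$. On $\mathcal E$, the vector of mean outcomes has squared norm
\[
D=\tau^2\{w^2n_++(1-w)^2n_-\}\le\tau^2\frac{(1-h)n}{\rho d}=\rho L.
\]
Under $\psi$ and given $Z$, the log likelihood ratio of $\psi$ against $0$ is $N(D/2,D)$. Since $\rho<2$, Chebyshev's inequality shows that on $\mathcal E$ it exceeds $L$ with probability $O(1/L)$.

Let $\mathcal F=\{\hat\tau\ge(\rho-\sqrt c)\sqrt{r_n(h)}\}$. The MSE bound at $\psi\equiv0$ gives $\PP_0(\mathcal F)\le Ce^{-L}/((\rho-\sqrt c)^2L)$. Thus
\[
\PP_\psi(\mathcal E\cap\mathcal F)\le e^L\,\PP_0(\mathcal F)+O(1/L)=O(1/L),
\]
which is at most $p$ when $h_0$ is close enough to one. Hence $\PP_\psi(\mathcal F^c)\ge p$. On $\mathcal F^c$ we have $\tau-\hat\tau>\sqrt{c\,r_n(h)}$, as required.
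\end{proof}

\end{document}
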